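# Speed limits for dynamic tomography under unknown rigid motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately a planar target with mass bounded below can be reconstructed when it moves along an unknown Hölder path. Each of $N$ time steps provides one projection, at a uniformly random angle, in Gaussian white noise of level $\delta\ge1$. Let $\varepsilon=\delta/\sqrt N$, and let $\tau$ be the accuracy with which the path can be tracked. For cartoon-like images with a non-degenerate boundary, the minimax squared $L^2$ error for the target, modulo its position, is $\varepsilon^{4/5}+\tau^2$. This holds for translations and, under an asymmetry condition, for rigid motions. The static rate therefore survives up to speed $\varepsilon^{-4/5}$ or, for a bounded Hölder constant, down to exponent $1/3$. Both thresholds are sharp. For translating targets of Sobolev smoothness $\beta\ge1$ the rate is $\varepsilon^{4\beta/(2\beta+3)}+\tau^{2\beta}+\sigma^4$, where $\sigma$ is the amplitude of an undetectable vibration. The lower bounds caused by motion hold for every choice of angles.

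## 1 Introduction

X-ray tomography recovers the interior of an object from its projections. For a static object, the best accuracy attainable from noisy data is well understood. At noise level $\varepsilon$, the squared error is of order $\varepsilon^{4\beta/(2\beta+3)}$ for targets of smoothness $\beta$ (see, e.g., [16]). It is essentially $\varepsilon^{4/5}$ for cartoon-like images, that is, functions that are smooth away from a $C^2$ edge [9]. These rates depend only on the total dose and not on how it is divided among the projections, in line with the dose fractionation principle [14]. That principle presupposes that the projections are aligned.

In *dynamic tomography* they are not, because the target moves during the scan. Known motion can often be compensated [10, 12]. Unknown motion can be read from the moments of exact data [11], or estimated jointly with the image [8, 19]. Bubba, Heikkilä, Labate and Ratti [7] instead regularize the target as a single space-time object. They prove convergence rates for randomly sampled angles, in a Bregman distance and under a source condition. As a model for moving targets they propose *cartoon-like videos*, in which a cartoon-like image is translated along an unknown path. Their model raises a question that precedes the choice of a prior: how much accuracy is necessarily lost to unknown motion, and how fast may the target move before any is lost?

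Here we answer this question. The path has Hölder exponent $\gamma\in(0,1]$ and constant $L\ge 1$, so that $L$ is the speed when $\gamma=1$. We observe $N$ projections, one per time step, at independent uniform angles and with noise level $\delta\ge1$. With $\varepsilon=\delta/\sqrt N$ and $L\le\varepsilon^{-2\gamma}$, the problem is governed by two lengths:

$$
\tau=(L\varepsilon^{2\gamma})^{\frac1{2\gamma+1}},\qquad 
\sigma=\min\Big\{(L\varepsilon^{4\gamma})^{\frac1{4\gamma+1}},\ (\varepsilon\delta)^{\frac12}\Big\}. \tag{1.1}
$$

For targets with mass bounded below, we prove that the minimax squared error modulo position is, up to logarithmic factors,

$$
\varepsilon^{4/5}+\tau^2\quad\text{(cartoon-like images)},\qquad
\varepsilon^{\frac{4\beta}{2\beta+3}}+\tau^{2\beta}+\sigma^4\quad\text{(smoothness }\beta\ge1).
$$

The first rate (Theorem 3) requires a non-degenerate boundary. It holds for translations, and also for rigid motions if the target is asymmetric. The second (Theorem 5) is for translations. No source condition is needed.

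Aligning the frames with accuracy $\tau$ and averaging them blurs an edge over a width $\tau$, which costs $\tau$ in squared error. This is indeed the optimal error for the whole video (Proposition 4). The target itself can nevertheless be recovered with the *square* of that error. No method does better, because details much finer than $\tau$ cannot be positioned relative to the rest of the target, even when they lie far above the noise.

The closest statistical work concerns shifted curves and multi-reference alignment [6, 4, 1, 3], where the shifts are independent, and Cramér–Rao type bounds for image alignment [2]. We are not aware of earlier minimax rates for a nonparametric target as a function of the speed or regularity of an unknown path. Continuity of the path makes tracking possible. It is also the main obstacle to lower bounds, since the data are no longer a product of mixtures.

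Several of our tools have known origins. Locating an edge by conservation of mass is the idea of subcell resolution [13]. Separating a target from its shifts by second moments is Kotlarski's identity [17], which was brought to alignment problems in [3]. The two entries of $\sigma$ correspond to the rate for quadratic functionals [5] and to the sample complexity $\delta^4$ of [1]. The lower bounds use Ingster's second moment method [15], moment matching in the spirit of [18], and a Doeblin decomposition of the kind used in information percolation [20].

Section 2 introduces the models, Section 3 states the rates and constructs the estimators, and Section 4 proves their optimality.

## 2 Moving targets

We write $B(z,r)$ for a closed disc, $B_r=B(0,r)$, and $\|\cdot\|$ for $L^2$ norms. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Constants, including those implied by $\lesssim$ and $\simeq$, depend only on $Z$, $\gamma$ and $\beta$.

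### 2.1 Cartoon-like images and smooth targets

**Definition 1.** Let $Z>1$. All targets $f$ are supported in $B_1$ and satisfy $\int f\ge 1/Z$.

- The class $\mathcal E(Z)$ of *cartoon-like images* consists of the targets $f=h\chi_S$ with $\|h\|_{C^2}\le Z$. Here $S$ is a translate of a star-shaped set whose radius function $\rho\in C^2(S^1)$ satisfies $1/Z\le\rho\le Z$ and $|\rho''|\le Z$.
- For $\beta\ge1$, the class $\mathcal H^\beta(Z)$ consists of the targets with $\|f\|_{H^\beta(\mathbb R^2)}\le Z$.

Since $\rho$ is bounded below, $\partial S$ has bounded length and is locally a $C^2$ graph at a uniform scale. Thus the tangent half-plane $H_y$ at any $y\in\partial S$ satisfies

$$
|(S\,\triangle\, H_y)\cap B(y,r)|\lesssim r^3\qquad (r>0). \tag{2.1}
$$

### 2.2 Motions and poses

Identify $\mathbb R^2$ with $\mathbb C$ and set

$$
c(f)=\frac{\int xf\,dx}{\int f\,dx},\qquad \kappa(f)=\int|x-c(f)|^2\,(x-c(f))\,f\,dx .
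$$

We consider two groups $\mathcal G$ of motions.

- **(T)** $\mathcal G$ consists of the translations.
- **(R)** $\mathcal G$ consists of the maps $x\mapsto e^{i\omega}x+q$. In this model, the targets must also satisfy the asymmetry condition $|\kappa(f)|\ge1/Z$.

Put $|G-G'|=\max_{x\in B_1}|Gx-G'x|$. A path $G_1,\dots,G_N\in\mathcal G$ is *admissible* if

$$
|G_n0|\le1,\qquad |G_n-G_{n'}|\le L\,(|n-n'|/N)^\gamma .
$$

The frames $f_n=f\circ G_n^{-1}$ are then supported in $B_2$. For $f\in\mathcal E(Z)$, model (T) is a version of the cartoon-like videos of [7]. The differences are that the intensity is constant in time, the mass and the radius are bounded below, and the path obeys a quantitative Hölder bound.

A fixed motion can be transferred between the target and the path. We therefore measure errors in the pseudometric

$$
d(f,f')=\inf_{G\in\mathcal G}\|f-f'\circ G\| .
$$

The *pose* $\Pi(f)\in\mathcal G$ is the map $x\mapsto c(f)+x$ in model (T), and $x\mapsto c(f)+x\,\kappa(f)/|\kappa(f)|$ in model (R). It satisfies $\Pi(f\circ G^{-1})=G\,\Pi(f)$. It is a function of the moments of degree at most three, and this function is Lipschitz on a fixed neighbourhood of the moments of all admissible frames. The normalized target $f^\circ=f\circ\Pi(f)$ has centroid $0$, and $f_n=f^\circ\circ\Pi(f_n)^{-1}$.

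### 2.3 Edges under an unknown blur

A *blur of width $\ell$* is a probability measure with mean zero that is supported in the open disc of radius $\ell$ about the origin. The next lemma shows that a blurred straight edge determines the sharp edge in a Lipschitz way, although the blur is unknown.

**Lemma 2.** *Let $H,H'$ be half-planes, $a,a'\in\mathbb R$, and $\nu,\nu'$ blurs of width $1$. Suppose that $|a\chi_H*\nu-a'\chi_{H'}*\nu'|\le\eta$ on $B_{10}$, and set $w=a\chi_H-a'\chi_{H'}$. Then $\int_{B_1}|w|\lesssim\eta$. If $\operatorname{dist}(0,\partial H)>4$, then $|w|\le\eta$ on $B_1$.*

*Proof.* Write $H=\{x\cdot e>b\}$ with $|e|=1$, and $u=a\chi_H*\nu$. Use primes for the second edge. Then $u(x)=aF(x\cdot e-b)$, where $F-\chi_{(0,\infty)}$ vanishes outside $(-1,1)$. This difference has integral zero, because $\nu$ has mean zero.

Suppose that $|b|>4$. Then $u$ and $a\chi_H$ equal the same constant on $B_3$. Every value of $a'\chi_{H'}$ on $B_1$ is a value of $u'$ on $B_3$: use the point $0$ if $|b'|\ge2$, and the points $\pm3e'$ otherwise. Hence $|w|\le\eta$ on $B_1$. The case $|b'|>4$ is symmetric.

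Now let $|b|,|b'|\le4$. Choose a unit vector $v$ with $|v\cdot e|,|v\cdot e'|\ge1/\sqrt2$. For $x\in B_1\cap v^\perp$, consider the segment $\Gamma=\{x+tv:|t|\le9\}\subset B_{10}$. Its endpoints lie on opposite sides of each edge, at distance at least $9/\sqrt2-5>1$. Hence $|w|\le\eta$ at both endpoints, and

$$
\Big|\int_\Gamma w\Big|=\Big|\int_\Gamma(u-u')\Big|\le18\eta .
$$

If $H$ and $H'$ contain different endpoints, then $|a|,|a'|\le\eta$. If they contain the same endpoint, then $|a-a'|\le\eta$, and the first term of $w=a(\chi_H-\chi_{H'})+(a-a')\chi_{H'}$ has constant sign on $\Gamma$. In both cases $\int_\Gamma|w|\le54\eta$. Integrating over $x$ completes the proof. ∎

## 3 Reconstructing a moving target from sampled measurements

### 3.1 The dynamic inverse problem

Let $\mathcal Rf(\theta,s)=\int f(s\theta+r\theta^\perp)\,dr$ be the Radon transform. We observe $\theta_n$ and

$$
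g_n=\mathcal Rf_n(\theta_n,\cdot)+\delta W_n,\qquad n=1,\dots,N, \tag{3.1}
$$

under the following standing assumptions.

- **(M1)** The $\theta_n$ are uniform on $S^1$, the $W_n$ are Gaussian white noises on $L^2(-2,2)$, and all of them are independent.
- **(M2)** $\delta\ge1$, and $\varepsilon=\delta/\sqrt N$ is smaller than a suitable constant.
- **(M3)** $0<\gamma\le1$ and $1\le L\le\varepsilon^{-2\gamma}$.

Set $\Lambda=\log(1/\varepsilon)$. For a class $\mathcal F$ of targets, define

$$
\mathfrak M(\mathcal F)=\inf_{f^\star}\ \sup_{f\in\mathcal F,\ (G_n)\text{ admissible}}\ \mathbb E\,d(f^\star,f)^2 .
$$

The infimum is over all estimators, which may depend on $\delta,L,\gamma$ and $\mathcal F$. Throughout, $Z$ is a sufficiently large constant, depending on $\beta$ in Theorem 5.

**Theorem 3.** *Assume (M1)–(M3). In each of the models (T) and (R),*

$$
\varepsilon^{4/5}\Lambda^{-2/5}+\tau^2\Lambda^{-5}\ \lesssim\ \mathfrak M(\mathcal E(Z))\ \lesssim\ \varepsilon^{4/5}\Lambda^{2/5}+\tau^2\Lambda .
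$$

**Proposition 4.** *Assume (M1)–(M3) and model (T). The minimax risk over $\mathcal E(Z)$ for the whole video, with loss $N^{-1}\sum_n\|f_n^\star-f_n\|^2$, lies between constant multiples of $\tau\Lambda^{-1/2}$ and $\tau\Lambda$.*

**Theorem 5.** *Assume (M1)–(M3), model (T) and $\beta\ge1$. Then*

$$
\varepsilon^{\frac{4\beta}{2\beta+3}}+\tau^{2\beta}\Lambda^{-5\beta}+\sigma^4\ \lesssim\ \mathfrak M(\mathcal H^\beta(Z))\ \lesssim\ \varepsilon^{\frac{4\beta}{2\beta+3}}+\tau^{2\beta}\Lambda^{\beta}+\sigma^4 .
$$

**Motivating example (bounded speed, fixed noise).** Take $\gamma=\delta=1$ and ignore logarithms. A cartoon-like image translating at speed at most $L$ is recovered with squared error $N^{-2/5}+(L/N)^{2/3}$, and the video with squared error $(L/N)^{1/3}$. The target may cross the field of view $N^{2/5}$ times during the scan before the rate for its reconstruction deteriorates.

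**Remark 3.1.** In general, $\tau^2\le\varepsilon^{4/5}$ if and only if $L\le\varepsilon^{(2-6\gamma)/5}$. For $L=1$ this means $\gamma\ge1/3$. The term $\sigma^4$ is negligible for bounded $\delta$, but it can dominate when the dose per frame is low. For instance, let $\beta=4$, $L=1$, $\gamma<1/7$ and $\delta\ge1/\varepsilon$. Then Theorem 5 gives $\mathfrak M\simeq\varepsilon^{16\gamma/(4\gamma+1)}$, with no logarithmic gap.

We prove the upper bounds in the rest of this section. We may assume that $\tau\sqrt\Lambda$ is below a small constant, since otherwise the estimator $0$ attains them.

### 3.2 Tracking and aligning

For a Schwartz function $\varphi$, let

$$
k_\varphi(\theta,s)=\frac1{4\pi}\int_{\mathbb R}|r|\,\hat\varphi(r\theta)e^{irs}dr,\qquad X_n(\varphi)=\int_{-2}^2 k_\varphi(\theta_n,s)\,g_n(s)\,ds,
$$

and $[\varphi]=\sup_\theta\|k_\varphi(\theta,\cdot)\|$. Fourier inversion in polar coordinates gives $\varphi(x)=\mathbb E_\theta\, k_\varphi(\theta,\theta\cdot x)$. Plancherel's theorem gives $\mathbb E_\theta\|k_\varphi(\theta,\cdot)\|^2\lesssim\|\varphi\|_{H^{1/2}}^2$. Since $\|\mathcal Rf_n(\theta,\cdot)\|\le2\|f\|\lesssim\delta$, we obtain

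$$
\mathbb EX_n(\varphi)=\int f_n\varphi,\qquad \mathbb E|X_n(\varphi)|^2\lesssim\delta^2\|\varphi\|^2_{H^{1/2}},\qquad \|X_n(\varphi)\|_{\rm sG}\lesssim\delta[\varphi], \tag{3.2}
$$

where $\|\cdot\|_{\rm sG}$ is the sub-Gaussian norm [22]. If $\varphi$ is a polynomial or an exponential, we first multiply it by a fixed smooth cutoff equal to $1$ on $B_2$. This leaves $\int f_n\varphi$ unchanged.

Let $m=\lceil\delta^2/\tau^2\rceil$. By (M2) and (M3),

$$
\varepsilon^{2/3}\le\tau\le1,\qquad m/N\simeq\varepsilon^2/\tau^2\le\varepsilon^{2/3},\qquad \tau\le L(m/N)^\gamma\le2\tau. \tag{3.3}
$$

Split the time steps into consecutive blocks with lengths in $[m,2m]$. Let $I$ be the set of steps outside the first block, so that $|I|\ge N/2$.

For $n\in I$, estimate the moments of $f_n$ of degree at most three by averaging $X_j(x^\alpha)$ over the *preceding* block. Let $P_n$ be the pose computed from these estimates. If it is undefined, or if $|P_n0|$ exceeds a large constant, let $P_n$ be the identity. The residual motion is $T_n=\Pi(f_n)^{-1}P_n$, and the aligned frame is $f_n\circ P_n=f^\circ\circ T_n$.

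**Lemma 6.** *There is $t\simeq\tau\sqrt\Lambda$ such that, with probability at least $1-\varepsilon^2$, we have $|T_n-\mathrm{Id}|\le t$ for all $n\in I$.*

*Proof.* There are at most $\varepsilon^{-2}$ blocks. By (3.2) and a union bound, with the stated probability every block average is within $C\delta\sqrt{\Lambda/m}\le C\tau\sqrt\Lambda$ of its mean. By (3.3), the moments of frames in adjacent blocks differ by $O(\tau)$. The pose is a Lipschitz function of the moments. ∎

Define the aligned average and its estimator by

$$
\bar f=\frac1{|I|}\sum_{n\in I}f^\circ\circ T_n,\qquad \bar X(\varphi)=\frac1{|I|}\sum_{n\in I}X_n(\varphi\circ P_n^{-1}).
$$

Since $P_n$ depends only on earlier data, the error $\Xi(\varphi)=\bar X(\varphi)-\int\bar f\varphi$ is an average of martingale differences. Applying (3.2) conditionally on the past gives

$$
\|\Xi(\varphi)\|_{\rm sG}\lesssim\varepsilon[\varphi],\qquad \mathbb E|\Xi(x^\alpha)|^2\lesssim\varepsilon^2,\qquad \mathbb E|\Xi(e^{-i\xi\cdot x})|^2\lesssim\varepsilon^2(1+|\xi|), \tag{3.4}
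$$

for Schwartz functions $\varphi$ and monomials of bounded degree.

### 3.3 Cartoon-like videos: convergence rates

*Proof of the upper bound in Theorem 3.* Let $\ell=\max\{C_1t,(\varepsilon^2\Lambda)^{1/5}\}$, with $C_1$ large. All the functions below are supported in a fixed disc $B_R$.

*Step 1: a coarse image.* Let $\varphi_\ell=\ell^{-2}\varphi(\cdot/\ell)$, where $\varphi$ is a smooth radial probability density supported in $B_{1/2}$. Then $[\varphi_\ell]\simeq\ell^{-3/2}$. Compute $\bar X(\varphi_\ell(x-\cdot))$ on a grid of mesh $\ell^2$ in $B_R$, and round the values to multiples of $\ell$. Extend them to a piecewise constant function $Y$ that vanishes outside $B_R$.

The function $\varphi_\ell*\bar f$ is $O(1/\ell)$-Lipschitz, and $\varepsilon\ell^{-3/2}\sqrt\Lambda\le\ell$. By (3.4) and a union bound,

$$
\|Y-\varphi_\ell*\bar f\|_\infty\lesssim\ell \tag{3.5}
$$

with probability at least $1-\varepsilon^2$. We work on the intersection of this event with that of Lemma 6.

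*Step 2: locally, the residual motion is a blur.* Let $\bar T\in\mathcal G$ have as angle and translation vector the averages of those of the $T_n$. Set $\tilde f=f^\circ\circ\bar T$. This is a moved copy of $f$, which we write as $\tilde h\chi_{\tilde S}$.

Fix $z\in B_{R+1}$ and put $v_n=z-\bar T^{-1}T_nz$. Then $|v_n|\lesssim t$, the average of the $v_n$ is $O(t^2)$, and

$$
\bar T^{-1}T_nx=x-v_n+O(t\ell)\qquad\text{for }x\in B(z,10\ell).
$$

Since $\varphi_\ell$ is radial, $\varphi_\ell*\bar f(x)$ is the average of $(\varphi_\ell*\tilde f)(\bar T^{-1}T_nx)$. Let $\nu_z$ be the convolution of $\varphi_\ell$ with the centred empirical measure of the $v_n$. For large $C_1$, it is a blur of width $\ell$ with density $O(\ell^{-2})$. Since $\varphi_\ell*\tilde f$ is $O(1/\ell)$-Lipschitz, (3.5) gives

$$
|Y-\tilde f*\nu_z|\lesssim\ell\quad\text{on }B(z,10\ell). \tag{3.6}
$$

*Step 3: the estimator.* Cover $B_R$ by a grid of squares of side $\ell$. For a square $Q$ with centre $z$, choose a number $|a'|\le Z$, a half-plane $H'$ and a blur $\nu'$ of width $\ell$ such that

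$$
|Y-a'\chi_{H'}*\nu'|\le C_2\ell\quad\text{on }B(z,10\ell). \tag{3.7}
$$

Set $f^\star=a'\chi_{H'}$ on $Q$, or $f^\star=0$ on $Q$ if no choice exists. There are only countably many possible $Y$, so the selection is measurable.

*Step 4: the error.* Call $Q$ an *edge square* if $\operatorname{dist}(z,\partial\tilde S)\le11\ell$. There are $O(1/\ell)$ edge squares.

For an edge square, let $a=\tilde h(z)$, and let $H$ be the tangent half-plane at a nearest point of $\partial\tilde S$. By (2.1), $\tilde f-a\chi_H=O(\ell)$ on $B(z,11\ell)$ outside a set of area $O(\ell^3)$.

For any other square, let $a=\tilde f(z)$, and let $H$ contain $B(z,11\ell)$. Then $\tilde f-a\chi_H=O(\ell)$ on this whole disc.

In both cases, (3.6) and the bound on the density of $\nu_z$ show that $(a,H,\nu_z)$ satisfies (3.7) for a suitable $C_2$. So a choice exists. After rescaling by $\ell$, Lemma 2 applies to this triple and the chosen one, with $\eta=2C_2\ell$. As all functions are bounded, it gives $\int_Q|f^\star-\tilde f|^2\lesssim\ell^3$ on edge squares and $\int_Q|f^\star-\tilde f|^2\lesssim\ell^4$ on the others. Summing,

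$$
d(f^\star,f)^2\le\|f^\star-\tilde f\|^2\lesssim\ell^2\lesssim\tau^2\Lambda+\varepsilon^{4/5}\Lambda^{2/5}.
$$

The estimator is bounded, so the exceptional event contributes $O(\varepsilon^2)$. ∎

*Proof of the upper bound in Proposition 4.* Take $f_n^\star=f^\star\circ P_n^{-1}$ for $n\in I$, and $f_n^\star=0$ otherwise. On the good event, $\tilde f\circ P_n^{-1}$ is a translate of $f_n$ by at most $2t$. Hence $\|f_n^\star-f_n\|^2\lesssim\ell^2+t$. The first block contributes $O(m/N)$, and the exceptional event contributes $O(\varepsilon^2)$. By (3.3), all these terms are $O(\tau\Lambda)$. ∎

### 3.4 Smooth targets: convergence rates

In model (T) we have $T_nx=x-r_n$ and $\bar f=f^\circ*\mu$, where $\mu$ is the empirical measure of the tracking errors $r_n$. To reach the rate $\tau^{2\beta}$, this blur must be removed to order $\beta$. Although the individual $r_n$ are unknown, the moments of $\mu$ can be estimated accurately.

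**Lemma 7.** *Let $K=\lceil\beta\rceil-1$. The moments of $\mu$ of degree at most $K$ can be estimated with mean squared error $O(\varepsilon^2+\sigma^4)$.*

*Proof.* We use power series in $\xi\in\mathbb R^2$, truncated at degree $K$. Let $y_n=c(f_n)$ and

$$
F=\int f^\circ e^{\xi\cdot x}dx,\qquad U=\int e^{\xi\cdot x}d\mu,\qquad V=\frac1N\sum_ne^{\xi\cdot y_n}.
$$

Let $D=\xi\cdot\nabla_\xi$, which multiplies the terms of degree $k$ by $k$. Since $f_n=f^\circ(\cdot-y_n)$ and $c(f^\circ)=0$,

$$
\begin{aligned}
A_1&:=\frac1N\sum_n\int f_ne^{\xi\cdot x}dx=FV,\\
A_2&:=\frac1N\sum_n\Big(\int f_n\,\xi\cdot x\,dx\Big)\Big(\int f_ne^{\xi\cdot x}dx\Big)=F(0)\,F\,DV,\\
A_3&:=\int\bar fe^{\xi\cdot x}dx=FU.
\end{aligned}
$$

The first two identities give a form of Kotlarski's identity, $D\log V=A_2/(A_1(0)A_1)$. Therefore

$$
U=\frac{A_3}{A_1}\exp\Big(D^{-1}\frac{A_2}{A_1(0)A_1}\Big),
$$

where $D^{-1}$ acts on series without constant term. The coefficients of $U$ are thus polynomials in $1/A_1(0)$ and in the coefficients of the $A_i$. The latter are bounded a priori, and $A_1(0)\ge1/Z$. On this range the polynomials are Lipschitz. It therefore suffices to estimate the $A_i$ with the stated error and clip the estimates to their a priori ranges.

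For $A_1$ and $A_3$, (3.2) and (3.4) give mean squared error $O(\varepsilon^2)$. For $A_2$ we distinguish two cases.

*Case $\sigma^2<\varepsilon\delta$.* The coefficients are linear combinations of averages $N^{-1}\sum a_nb_n$, where $a_n=\int f_nx_i$ and $b_n=\int f_nx^\alpha$. Let $m'=2\lceil\varepsilon^2\delta^2/\sigma^4\rceil$. Then $m'/N\simeq\varepsilon^4/\sigma^4=(\varepsilon/L)^{4/(4\gamma+1)}$ is small, and $L(m'/N)^\gamma\simeq\sigma$. Split the steps into blocks $J$ with lengths in $[m',2m']$, and use the estimator

$$
\frac1N\sum_J\frac1{|J|-1}\sum_{n\ne n'\in J}X_n(x_i)X_{n'}(x^\alpha).
$$

Within a block we have

$$
\sum_{n\ne n'}a_nb_{n'}=(|J|-1)\sum_na_nb_n-\frac12\sum_{n,n'}(a_n-a_{n'})(b_n-b_{n'}).
$$

Hence the bias is $O(L^2(m'/N)^{2\gamma})=O(\sigma^2)$. The part that is linear in the centred variables has variance $O(\delta^2/N)=O(\varepsilon^2)$. The quadratic part has variance $O(\delta^4/(Nm'))=O(\sigma^4)$.

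*Case $\sigma^2=\varepsilon\delta$.* Each coefficient of a homogeneous polynomial $p$ of degree $k$ equals $\mathbb E_\theta[w(\theta)p(\theta)]$ for a bounded $w$ independent of $p$. Also, $\int f_n(\theta\cdot x)^jdx=\int\mathcal Rf_n(\theta,s)s^jds$. For $1\le k\le K$, the corresponding coefficient of $A_2$ is therefore the mean of

$$
\frac1{N(k-1)!}\sum_nw(\theta_n)\Big(\langle g_n,s\rangle\langle g_n,s^{k-1}\rangle-\delta^2\int_{-2}^2s^kds\Big).
$$

This statistic has variance $O(\delta^4/N)=O(\sigma^4)$. ∎

*Proof of the upper bound in Theorem 5.* Let $U^\star$ be the polynomial of degree $K$ supplied by Lemma 7, and let $\eta$ be its largest coefficient error. Let $\widetilde U(\xi)$ be the projection of $U^\star(-i\xi)$ onto the disc $\{|z-1|\le1/2\}\subset\mathbb C$. With $\Omega=\min\{\varepsilon^{-2/(2\beta+3)},1/(2t)\}$, define

$$
\widehat{f^\star}(\xi)=\chi_{\{|\xi|\le\Omega\}}\ \bar X(e^{-i\xi\cdot x})\big/\widetilde U(\xi).
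$$

For $|\xi|\le\Omega$,

$$
|\widehat{f^\star}-\widehat{f^\circ}|\le2\,|\Xi(e^{-i\xi\cdot x})|+2\,|\widehat{f^\circ}|\,|\widetilde U-\hat\mu| .
$$

On the event of Lemma 6, $\hat\mu(\xi)$ lies in the same disc. It differs from its Taylor polynomial of degree $K$ by at most $(t|\xi|)^{K+1}\le(t|\xi|)^\beta$. Thus $|\widetilde U-\hat\mu|\lesssim(t^\beta+\eta)(1+|\xi|)^\beta$. Off that event, $|\widetilde U-\hat\mu|\le3$. Integrating, and using (3.4) and $\|f\|_{H^\beta}\le Z$, we get

$$
\mathbb E\|f^\star-f^\circ\|^2\lesssim\varepsilon^2\Omega^3+\Omega^{-2\beta}+t^{2\beta}+\varepsilon^2+\sigma^4 .
$$

The choice of $\Omega$ gives the claim. ∎

## 4 Optimality of the rates

We use two standard tools [21, Theorems 2.2 and 2.5, Lemma 2.9].

- **Two points.** Suppose that two targets are at distance $D$. Suppose also that their data laws, each averaged over a prior on admissible paths, differ by at most $1$ in the variation norm $\|\cdot\|_1$. Then the minimax risk is $\gtrsim D^2$.
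- **Hypercube.** Index the hypotheses by $\{0,1\}^k$, with $k\ge8$. Suppose that those differing in at least $k/8$ coordinates are at distance at least $D$. If all Kullback–Leibler divergences are at most a small absolute multiple of $k$, then the minimax risk is $\gtrsim D^2$.

Fix a function $0\le h\le1$ that is supported in $B_{1/4}$, equals $1$ on $B_{1/8}$, and satisfies the Gevrey bounds

$$
\|\partial^\alpha h\|_\infty\le C^{|\alpha|+1}(|\alpha|!)^2. \tag{4.1}
$$

It is obtained by mollifying the indicator of a disc with a dilate of $\exp(-1/(1-|x|^2))$. For a function $b$ of one variable, write $f_b=h\chi_{\{x_2<b(x_1)\}}$. The unit half-disc has $|\kappa|=4/15-64/(27\pi^2)\ne0$. Taking $h$ close to $\chi_{B_{1/8}}$ in $L^1$, we can therefore ensure that $\kappa(h\chi_{\{x_2<0\}})\neq0$.

Suppose that $|b|\le\ell^2$, $|b'|\lesssim\ell$ and $|b''|\lesssim1$, with $\ell$ small. Then $f_b\in\mathcal E(Z)$ in both models. To obtain $S$, take a smooth convex set with a long flat top on $\{x_2=0\}$, and replace the top by the graph of $b$ times a cutoff. All paths below are translations, so they are admissible in both models.

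In Sections 4.1 and 4.2 we give the observer the full frames

$$
(2/\delta)f_n+W_n',\qquad W_n'\text{ independent white noises on }L^2(\mathbb R^2). \tag{4.2}
$$

The map $\mathcal R(\theta,\cdot)$ has norm at most $2$ on $L^2(B_2)$. So (3.1) can be simulated from (4.2) by projecting and adding independent noise. These two lower bounds therefore hold for every choice of angles, including adaptive ones. We write $\mathcal N(\Phi)$ for the law of a signal $\Phi$ plus white noise.

### 4.1 The tracking limit

Consider the targets $f^\psi(x)=h(x)\,w(x_1/\ell+\psi,x_2)$, for $\psi\in\{0,\pi\}$, where

$$
w(v,x_2)=\chi_{\{x_2<\ell^2\cos v\}}\qquad\text{or}\qquad w(v,x_2)=1+\ell^\beta\cos v .
$$

They belong to $\mathcal E(Z)$ and to $\mathcal H^\beta(Z)$, respectively. In each pair, the targets differ only in the phase of a fine ripple relative to the envelope $h$.

**Proposition 8.** *If $\ell=c\,\tau\Lambda^{-5/2}$ with $c$ small, there is a prior on admissible paths under which the laws $\mathbb P^\psi$ of (4.2) satisfy $\|\mathbb P^0-\mathbb P^\pi\|_1\lesssim\varepsilon^{1/2}$.*

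*Proof.* *Step 1: the prior.* Split the steps into $k\le2\varepsilon^{-2}$ blocks of length $m=\lceil\delta^2/\tau^2\rceil$, the last one possibly shorter. For a small constant $c_1$, set

$$
a_1=c_1\tau\Lambda^{-1/2},\qquad a_0=c_1^2\tau\Lambda^{-1},\qquad M=\lceil4\Lambda\rceil,\qquad K=\lceil8\Lambda\rceil .
$$

Let $\zeta_0,\dots,\zeta_k$ be independent $N(0,a_0^2)$ variables. Clip them to $[-a_1,a_1]$, and interpolate linearly between the steps $0,m,2m,\dots$ to obtain $(u_n)$. Frame $n$ is translated by $u_ne_1$. Since $|u_n-u_{n'}|\le2a_1\min\{1,|n-n'|/m\}$, the path is admissible by (3.3).

Given $\zeta$, the blocks are independent, and the law $\mathbb P_i^\psi$ of block $i$ depends only on $\zeta_{i-1}$ and $\zeta_i$. For an interval $R$ of blocks, let $\mathbb P_R^\psi=\mathbb E_\zeta\bigotimes_{i\in R}\mathbb P_i^\psi$. Set

$$
\Delta=\max_{|R|\le M}\|\mathbb P_R^0-\mathbb P_R^\pi\|_1 .
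$$

*Step 2: reduction to short windows.* Let $w_0=\chi_{\{x_2<0\}}$ in the first case and $w_0=1$ in the second. Let $\mathbb Q_i$ be the law of block $i$ for the static target $hw_0$. We have $\|f^\psi(\cdot-ue_1)-hw_0\|\lesssim\ell+|u|$. So the means of $\mathbb P_i^\psi$ and $\mathbb Q_i$ are at a distance

$$
\varrho\lesssim\sqrt m\,a_1/\delta\lesssim c_1\Lambda^{-1/2}.
$$

For small $c_1$, the signed measure $\widetilde{\mathbb P}_i^\psi=2\mathbb P_i^\psi-\mathbb Q_i$ therefore satisfies

$$
\|\widetilde{\mathbb P}_i^\psi\|_1\le1+2\,\mathbb Q_i\Big(\frac{d\mathbb P_i^\psi}{d\mathbb Q_i}<\frac12\Big)\le1+2e^{-1/(8\varrho^2)}\le1+\varepsilon^2 .
$$

Any product of these measures over distinct blocks has norm at most $(1+\varepsilon^2)^k\le e^2$.

Insert $\mathbb P_i^\psi=\frac12(\mathbb Q_i+\widetilde{\mathbb P}_i^\psi)$ into the product over all blocks and expand. The maximal intervals, or *runs*, of a set $E\subset\{1,\dots,k\}$ involve disjoint sets of the variables $\zeta_i$. Hence

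$$
\mathbb P^\psi=2^{-k}\sum_E\ \bigotimes_{i\notin E}\mathbb Q_i\ \otimes\bigotimes_{R\text{ run of }E}\widetilde{\mathbb P}_R^\psi,\qquad \widetilde{\mathbb P}_R^\psi=\mathbb E_\zeta\bigotimes_{i\in R}\widetilde{\mathbb P}_i^\psi .
$$

The proportion of sets $E$ with a run longer than $M$ is at most $k2^{-M}$. For a run with $|R|\le M$, expand $\bigotimes_{i\in R}(2\mathbb P_i^\psi-\mathbb Q_i)$. This writes $\widetilde{\mathbb P}_R^\psi$ as a combination of marginals of $\mathbb P_R^\psi$, tensored with factors $\mathbb Q_i$. The absolute values of the coefficients sum to $3^{|R|}$, so $\|\widetilde{\mathbb P}_R^0-\widetilde{\mathbb P}_R^\pi\|_1\le3^M\Delta$. Changing $\psi$ in one run at a time gives

$$
\|\mathbb P^0-\mathbb P^\pi\|_1\lesssim k2^{-M}+k3^M\Delta\lesssim\varepsilon^{1/2}+\varepsilon^{-7}\Delta .
$$

It remains to prove that $\Delta\lesssim\varepsilon^8$.

*Step 3: a common shift on each window.* Fix $R$ with $|R|\le M$. Removing the clipping changes $\mathbb P_R^\psi$ by $O(M\varepsilon^{1/(2c_1^2)})=O(\varepsilon^8)$. We therefore work with the unclipped variables, of which at most $M+1$ are involved.

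Let $\varsigma=a_0/\sqrt{M+1}$. The matrix $a_0^2\,\mathrm{Id}-\varsigma^2\mathbf 1\mathbf 1^{\mathsf T}$ is positive semidefinite. So we can write $\zeta_i=u+\zeta_i'$, where $u$ has the $N(0,\varsigma^2)$ density $p$ and is independent of $\zeta'$. Condition on $\zeta'$, and let $(u_n')$ be its interpolation. Define

$$
\Phi(u,v)=\Big(\tfrac2\delta\,h\big(x-(u+u_n')e_1\big)\,w\big((x_1-u_n')/\ell+v,\,x_2\big)\Big)_n,\qquad \Psi(u,v)=p(u)\,\mathcal N(\Phi(u,v)),
$$

where $n$ ranges over the steps of $R$. The conditional law of the window is $\int\Psi(u,\psi-u/\ell)\,du$.

*Step 4: smoothness in the envelope variable.* By (4.1), $\|\partial_u^j\Phi\|\lesssim\sqrt M\,\tau^{-1}C^j(j!)^2$. Fix $(u,v)$, and let $P(z)=\sum_{j=1}^K\partial_u^j\Phi(u,v)\,z^j/j!$. We have $\sqrt M\varsigma/\tau\le c_1^2$ and $K\varsigma\le9c_1^2$. Hence, for complex $|z|\le\varsigma$ and small $c_1$,

$$
\|P(z)\|\le C'\frac{\sqrt M\varsigma}{\tau}\sum_{j=1}^K(CK\varsigma)^{j-1}\le1 .
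$$

Let $W$ denote the noise under $\mathcal N(\Phi(u,v))$, and extend the inner product bilinearly. The map

$$
z\mapsto p(u+z)\exp\big(\langle P(z),W\rangle-\tfrac12\langle P(z),P(z)\rangle\big)
$$

is entire with values in $L^1(\mathcal N(\Phi(u,v)))$, and its norm is $|p(u+z)|\exp(\|\operatorname{Im}P(z)\|^2/2)$. For real $z$ it is the density of $p(u+z)\,\mathcal N(\Phi(u,v)+P(z))$. This measure differs from $\Psi(u+z,v)$ by $O(|z|^{K+1})$, and $\Psi$ is smooth in $u$. So the two have the same $K$-th derivative at $z=0$. Cauchy's estimate gives, uniformly in $v$,

$$
\|\partial_u^K\Psi(u,v)\|_1\le K!\,\varsigma^{-K}p^*(u),\qquad p^*(u)=e^{1/2}\max_{|z|=\varsigma}|p(u+z)|, \tag{4.3}
$$

and $\int p^*\lesssim1$.

*Step 5: cancellation.* Put $\Gamma(u,v)=\Psi(u,v)-\Psi(u,v+\pi)$, so that $\Gamma(u,v-\pi)=-\Gamma(u,v)$. The difference of the two conditional laws is

$$
\int\Gamma(u,-u/\ell)\,du=(-1)^j\int\Gamma(u+j\pi\ell,-u/\ell)\,du,\qquad j=0,\dots,K,
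$$

by a change of variables. Average these identities with the weights $2^{-K}\binom Kj$. The integrand becomes $2^{-K}$ times a $K$-th finite difference of $\Gamma$ in its first variable, with step $\pi\ell$. By (4.3), the integral has norm

$$
\lesssim\Big(\frac{\pi\ell K}{2\varsigma}\Big)^K .
$$

Since $\varsigma/K\simeq\tau\Lambda^{-5/2}$, this is at most $e^{-K}\le\varepsilon^8$ when $c$ is small. Averaging over $\zeta'$ completes the proof. ∎

For the cartoon-like pair, Lemma 9(i) in the appendix gives $d(f^0,f^\pi)\gtrsim\ell$. For the smooth pair, $\|f^0-f^\pi\|\simeq\ell^\beta$, while an integration by parts gives $|c(f^0)-c(f^\pi)|\lesssim\ell^{\beta+1}$. Lemma 9(ii) then gives $d(f^0,f^\pi)\gtrsim\ell^\beta$. The two-point bound yields the terms $\tau^2\Lambda^{-5}$ and $\tau^{2\beta}\Lambda^{-5\beta}$ in Theorems 3 and 5.

### 4.2 Undetectable vibrations

We now show that a vibrating target cannot be distinguished from a blurred target at rest. Let $m'=\lceil\varepsilon^2\delta^2/\sigma^4\rceil$. By (1.1), $m'\le\min\{N,2\varepsilon^2\delta^2/\sigma^4\}$ and $L(m'/N)^\gamma\ge\sigma$.

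Draw independent uniform angles at the steps $0,m',2m',\dots$. Interpolate them at constant speed along the counterclockwise arcs to obtain $(\Theta_n)$, and set $q_n=c\,\sigma\cos(\Theta_n)\,e_1$. For small $c$ this path is admissible. By rotation invariance, all the $q_n$ have the same law $\nu$.

Compare the target $h$ moving along $(q_n)$ with the static target $h*\nu$. Both belong to $\mathcal H^\beta(Z)$. The signals in (4.2) differ by

$$
\Phi_n=(2/\delta)\big(h(\cdot-q_n)-h*\nu\big),\qquad \mathbb E\Phi_n=0,\qquad\|\Phi_n\|\lesssim c\,\sigma/\delta .
$$

If $\Phi'$ is an independent copy of $\Phi$, the $\chi^2$ divergence of the two data laws satisfies

$$
1+\chi^2=\mathbb E\exp\sum_n\langle\Phi_n,\Phi_n'\rangle .
$$

The sums over blocks of length $m'$ have mean zero and are bounded by $Cm'c^2\sigma^2/\delta^2$. The sums over even blocks are independent, and so are those over odd blocks. The Cauchy–Schwarz inequality and Hoeffding's lemma give

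$$
1+\chi^2\le\exp\big(Cc^4Nm'\sigma^4/\delta^4\big)\le e^{2Cc^4}.
$$

For small $c$, the variation distance is therefore at most $1$.

Translations do not change the modulus of the Fourier transform. Hence

$$
d(h,h*\nu)\gtrsim\|\hat h\,(1-|\hat\nu|)\|\gtrsim\sigma^2 ,
$$

because $1-|\hat\nu(\xi)|\gtrsim\sigma^2\xi_1^2$ for $|\xi|\le1$. This gives the term $\sigma^4$ in Theorem 5.

### 4.3 The noise limit and the whole video

The static terms are classical [9, 16], but we need them for the loss $d$. In model (3.1), the Kullback–Leibler divergence between two videos is $(2\delta^2)^{-1}\sum_n\mathcal I(f_n-f_n')$, where

$$
\mathcal I(u)=\mathbb E_\theta\|\mathcal Ru(\theta,\cdot)\|^2\simeq\int\frac{|\hat u(\xi)|^2}{|\xi|}\,d\xi\simeq\iint\frac{u(x)u(y)}{|x-y|}\,dx\,dy .
$$

Suppose that $u$ is bounded, supported in $B_1$, and $O(a)$ outside a strip of width $a\le1/2$. The last expression then gives

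$$
\mathcal I(u)\lesssim a^2\log(1/a). \tag{4.4}
$$

*Cartoon-like images.* Fix a smooth nonzero function $0\le\varphi\le1$ supported in $(0,1)$. For $\omega\in\{0,1\}^k$, with $k=\lfloor1/(16\ell)\rfloor$, take the static target $f_b$ with

$$
b(x_1)=\ell^2\sum_{j=0}^{k-1}\omega_j\,\varphi(x_1/\ell-j).
$$

Lemma 9(i) gives the separation $D\gtrsim\ell$. By (4.4), the divergences are $O(\ell^4\log(1/\ell)/\varepsilon^2)$. The hypercube bound applies with $\ell=c(\varepsilon^2/\Lambda)^{1/5}$, which completes the proof of Theorem 3. ∎

*Smooth targets.* Let $\varphi=\partial_1^2\varphi_0\neq0$, with $\varphi_0\in C_c^\infty$. Take the static targets

$$
h+\ell^\beta\sum_j\omega_j\,\varphi((x-z_j)/\ell),
$$

with $k\simeq\ell^{-2}$ disjoint bumps in $B_1$. Their $H^\beta$ norms are bounded, by interpolation between integer orders. They share the same mass and centroid, so Lemma 9(ii) gives $D\gtrsim\ell^\beta$.

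The difference of two such targets has the form $u=\ell\,\partial_1u_1$, with $\|u\|,\|u_1\|\lesssim\ell^\beta$. Hence $\mathcal I(u)\lesssim\ell^{2\beta+1}$. The hypercube bound applies with $\ell=c\,\varepsilon^{2/(2\beta+3)}$, which completes the proof of Theorem 5. ∎

*The whole video.* Translate $h\chi_{\{x_2<0\}}$ vertically along a piecewise linear path. The path vanishes at the even multiples of $m$ and equals $a\omega_j$ at the $j$-th odd multiple, for $j\le k=\lfloor N/(2m)\rfloor$. It vanishes after step $2km$. Here $k\simeq\tau^2/\varepsilon^2$ and $a=c\,\tau\Lambda^{-1/2}$.

These paths are admissible by (3.3). A small vertical shift by $u$ changes a frame by $\gtrsim|u|$ in squared norm, so $D^2\gtrsim a$. By (4.4), the divergences are $O(a^2\Lambda/\varepsilon^2)=O(c^2k)$. The hypercube bound completes the proof of Proposition 4. ∎

## 5 Discussion and conclusions

We have identified three limits on the tomography of a moving target: the measurement noise, the tracking accuracy $\tau$ and, for smooth targets at a low dose per frame, the vibration amplitude $\sigma$. For cartoon-like images, unknown motion leaves the static rate unchanged, up to logarithms, as long as the target can be tracked to within $\varepsilon^{2/5}$. This is only the square root of the accuracy $\varepsilon^{4/5}$ with which its edges are then recovered. The lower bounds apply to every reconstruction method, and so give a benchmark for space-time priors such as that of [7].

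Several questions remain open. Logarithmic gaps persist in the cartoon-like and tracking terms. Our estimators use the values of $L$ and $\gamma$, and we have not tested them numerically. The upper bounds use random angles and $\delta\ge1$, so they cover neither a slowly rotating scanner nor nearly noiseless projections. Rotations of smooth targets and non-rigid deformations are also not treated. For the latter, the estimator of Section 3.3 already allows the blur to vary from square to square, but a substitute for the pose is needed.

## Appendix A. Ancillary results for Section 4

**Lemma 9.**

*(i) Let $b_0,b_1$ satisfy $|b_i|\le\ell^2$ and $|b_i'|\lesssim\ell$. Suppose that, for a constant $c_2>0$, the interval $[-1/16,1/16]$ contains at least $c_2/\ell$ disjoint intervals $J$ of length at most $2\pi\ell$ with*

$$
\min_{v\in\mathbb R}\int_J|b_0-b_1-v|\ge c_2\ell^3 .
$$

*Then $d(f_{b_0},f_{b_1})\gtrsim\ell$ for small $\ell$, in both models, with constants depending also on $c_2$.*

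*(ii) In model (T), all $f,f'\in\mathcal H^\beta(Z)$ satisfy $\|f-f'\|\lesssim d(f,f')+|c(f)-c(f')|$.*

*Proof.* (i) It suffices to treat model (R). Suppose that $\|f_{b_0}-f_{b_1}\circ G\|\le\eta\ell$, where $\eta$ is a small constant and $\ell\le\eta$.

The two supports must overlap, so both lie in $B_1$. The moments of degree at most three of $f_{b_0}$ and $f_{b_1}\circ G$ therefore differ by $O(\eta\ell)$. Those of $f_{b_0}$ and $f_{b_1}$ differ by $O(\ell^2)$. Since $\Pi(f_{b_1}\circ G)=G^{-1}\Pi(f_{b_1})$ and the pose is Lipschitz, $|G-\mathrm{Id}|\lesssim\eta\ell$.

Consequently, both $f_{b_0}$ and $f_{b_1}\circ G$ are indicator functions on $[-1/16,1/16]^2$. There, the edge of $f_{b_1}\circ G$ is the graph of $b_1+A+O(\eta\ell^2)$, where $A$ is affine with values and slope $O(\eta\ell)$. On each $J$, this function equals $b_1$ plus a constant, up to $O(\eta\ell^2)$. The area between the two edges thus gives

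$$
\eta^2\ell^2\ge(c_2/\ell)(c_2-C\eta)\,\ell^3,
$$

which is false for small $\eta$.

(ii) Let $D=\|f-f'(\cdot-u)\|$. If $|u|>2$, the supports are disjoint and $D\gtrsim1\gtrsim\|f-f'\|$. Otherwise, comparing centroids gives $|u|\lesssim D+|c(f)-c(f')|$. Since $\|f-f'\|\le D+|u|\,\|\nabla f'\|$ and $\beta\ge1$, the claim follows by taking the infimum over $u$. ∎
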